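# Sharp Thresholds for Bayesian Source Selection in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian transfer learning averages over a posterior on the set of informative sources. Polson and Zantedeschi (2026) analyze its consistency in fixed dimension and leave open the regime in which the dimension $p$, the source sample size $n$ and the number of sources $K$ all diverge. We determine the exact consistency boundary of their source-specific conjugate posterior in that regime, for Gaussian designs. The condition $n/p\to\infty$ is neither necessary nor sufficient. We also determine the boundary over all selection procedures. If a positive fraction $m/K$ of the sources is informative and $p/(mn)$ stays below one, the critical Kullback–Leibler separation per observation is
$$
\frac{2}{1-p/(mn)}\sqrt{\frac{p\log K}{n(n+p)}}\,,
$$
including the constant. When informative sources are a minority the target sample must also be large enough, and we find the order required. Standard inclusion priors miss the critical separation by a diverging factor. Under an informative majority, an explicit prior on configurations attains it when $n/p$ tends to zero or infinity, and is within a factor $\sqrt2$ otherwise. No sparsity is assumed.

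**Keywords:** Bayes factors; exact recovery; minimax separation; posterior consistency; source selection; transfer learning.

## 1 Introduction

Consider a target regression, indexed by $0$, and $K$ source regressions,
$$
y_k=X_kw_k+\xi_k,\qquad k=0,\dots,K,\qquad w_0=\beta\in\mathbb R^p. \tag{1}
$$
The target has $n_0$ observations and each source has $n$. With unit noise variance and a common covariate covariance $\Sigma$, source $k$ has divergence $I_k=\frac12(w_k-\beta)^\top\Sigma(w_k-\beta)$ from the target. The informative set is $\mathcal A=\{k\ge1:I_k=0\}$. We ask when a posterior over the $2^K$ candidate sets concentrates on $\mathcal A$.

Polson and Zantedeschi (2026) show that a single coefficient vector for all excluded sources can make selection inconsistent. Their remedy is a separate vector for each. Their Proposition 5 expands the Bayes factor for one inclusion, with $p$ fixed, and they infer consistency when $nI_k$ dominates $p\log n$ for the noninformative sources. They advise against selection when $n<p$ and pose the joint regime $p,n,K\to\infty$ as an open problem. We solve that problem for the source-specific model by controlling all configurations simultaneously.

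### 1.1 Contributions

(i) *The posterior has an explicit consistency boundary.* Theorem 1 gives matching positive and negative results for the standard inclusion priors and for a one-parameter family of calibrated priors. It allows $n/p\to0$.

(ii) *Separate nuisance vectors do not by themselves give consistency.* Uniform consistency requires an informative majority, even for fixed $p$ and $K$. Under a majority, the separation needed exceeds that suggested by a single Bayes factor (Corollary 2).

(iii) *The optimal separation has an exact constant.* Theorem 3 finds it for every limiting informative fraction in $(0,1)$. It also finds the target sample size needed when that fraction is below one half.

(iv) *Changing the prior on configurations closes the gap.* Under an informative majority, the calibrated posterior attains the optimal rate for every ratio $n/p$. It attains the optimal constant when $n\ll p$ or $n\gg p$ (Corollary 4).

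### 1.2 Related work and outline

The contrast formulation comes from Li et al. (2022), and Tian and Feng (2023) detect transferable sources under sparsity. The inclusion posterior and its pairwise asymptotics are due to Jamshidian (2026). Zhang et al. (2024) and Chen et al. (2026) prove consistency of coordinatewise transfer decisions in sparse Bayesian models. Without sparsity, Chakraborty and Maity (2026, Section 4.3) identify sources by comparing local estimates on the scale of their estimation errors. For mean vectors, Blanchard et al. (2024) use the smaller testing scale. To our knowledge, none of these gives an exact boundary for the inclusion posterior or the optimal constant for recovering $\mathcal A$.

Several ideas are borrowed. The use of $\|X^\top y\|^2$ for dense alternatives and the single-regression detection rate are in Ingster et al. (2010). Gao and Wang (2022) remove a dense common coefficient from two regressions by projection. Exact selection with chi-square statistics and a known null is studied by Butucea and Stepanova (2017) and Butucea et al. (2023). Here the null $\beta$ is unknown, and when $p\asymp mn$ its estimation error is much larger than the contrasts to be detected.

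Our basic statistic is a regression form of the heterogeneity statistic of Cochran (1954). Penalized criteria of this kind and majority conditions are familiar in moment and instrument selection (Andrews, 1999; Guo et al., 2018). Calibrating a prior to a penalty follows George and Foster (2000). Resolving a short list of candidates with trusted data follows Charikar et al. (2017).

Section 2 specifies the model. Section 3 treats the posterior and Section 4 arbitrary procedures. Section 5 states the limitations. The appendix contains the proofs.

## 2 Setup

### 2.1 The sampling model

In (1), all rows and errors are independent. The rows are $\mathcal N(0,\Sigma)$ and the errors are $\mathcal N(0,1)$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. The parameter class is
$$
\Theta(\lambda)=\Big\{(w_0,\dots,w_K):\ |\mathcal A|\ge m,\quad 2nI_k\ge\lambda\ \text{ for sources }k\notin\mathcal A,\quad \max_k w_k^\top\Sigma w_k\le\Gamma\Big\}.
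$$
Limits are taken as $n\to\infty$. Throughout we assume
$$
\frac mK\to\alpha\in(0,1),\quad \frac p{Kn}\to\phi\in[0,\alpha),\quad \log K=o(n),\quad n_0=O(n),\quad \frac{\Gamma}{1+\lambda/n}\to\infty. \tag{2}
$$
Either $K\to\infty$, or $K$ is fixed and $\phi=0$. The second case includes fixed dimension. Write
$$
r=\min(n,p),\qquad R=\max(n,p),\qquad \bar r=\frac{np}{n+p},\qquad \nu=\frac{\alpha}{\alpha-\phi}=\lim\frac1{1-p/(mn)}.
$$

### 2.2 The posterior

We use the source-specific conjugate model of Polson and Zantedeschi (2026, Appendix B). Given $S\subseteq[K]$, the sources in $S$ share a coefficient $w$, the target has coefficient $w+\delta$, and each $k\notin S$ has coefficient $v_k$. These vectors have independent centered Gaussian priors with covariances $g_wI$, $g_\delta I$ and $g_vI$. The three scales are fixed and positive.

A subscript $S$ denotes stacking. Put $G_S=X_S^\top X_S$ and $\mathrm{df}(S)=(r|S|-p)_+$, and define
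$$
\ell_k=\log|I+g_vG_k|,\qquad L(S)=\log\big|I+g_w\{G_S+X_0^\top(I+g_\delta X_0X_0^\top)^{-1}X_0\}\big|.
$$
We consider two kinds of prior on $S$ and attach to each a *level* $a$.

- A *standard prior* includes sources independently, with a probability that is either fixed in $(0,1)$ or has a fixed beta prior. Its level is $a=r\log R$.
- The *calibrated prior* of level $a$ is
$$
\pi_a(S)\propto\exp\Big[\tfrac12\Big\{L(S)-\sum_{k\in S}\ell_k+\mathrm{df}(S)+a|S|\Big\}\Big]. \tag{3}
$$

The prior (3) depends on the covariates but not on the responses or on $\Sigma$. Its determinants already occur in the marginal likelihood. We write $\Pi(S\mid\mathcal D)$ for the resulting posterior under either kind of prior.

## 3 When the posterior is consistent

**Theorem 1 (Consistency boundary).** *Take a standard or calibrated prior whose level satisfies $\sqrt r+\log K+\Gamma=o(a)$. Suppose that*
$$
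\frac{2\sqrt{r\log K}}{a}\to\kappa\in[0,\infty),\qquad \frac\lambda a\to t\in(0,\infty),
$$
*and set*
$$
t_\star=\max\Big\{(1+\kappa)\nu,\ \frac1{\alpha(1-\phi)}\Big\}. \tag{4}
$$

*(a) If $\alpha>1/2$, $\kappa<1$ and $t>t_\star$, then $\inf_{\Theta(\lambda)}\mathbb E\,\Pi(\mathcal A\mid\mathcal D)\to1$.*

*(b) If $\alpha<1/2$, or $\kappa>1$, or $t<t_\star$, then $\inf_{\Theta(\lambda)}\mathbb E\,\Pi(\mathcal A\mid\mathcal D)\to0$. For $\alpha<1/2$ this also holds when $\lambda/a\to\infty$.*

To interpret the conditions, let $\mathrm{RSS}(S)=\min_u\|y_S-X_Su\|^2$ and
$$
Q(S)=\mathrm{RSS}(S)-\sum_{k\in S}\mathrm{RSS}(\{k\}),\qquad H(S)=Q(S)-\mathrm{df}(S). \tag{5}
$$
The proof shows that $-2\log\Pi(S\mid\mathcal D)$ behaves like $H(S)-a|S|$. Thus the level is the reward for including a source.

If $\kappa>1$, noise expels an informative source. If $t<(1+\kappa)\nu$, a single noninformative source can enter. If $t<1/\{\alpha(1-\phi)\}$, the noninformative sources can enter together by pulling the shared coefficient toward themselves. If $\alpha<1/2$, they can form a larger homogeneous pool of their own.

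For a standard prior $\kappa=0$, which gives the following.

**Corollary 2 (Standard priors).** *Suppose $\log K+\Gamma=o(r\log R)$. For $\alpha>1/2$, the sharp threshold in $\min_{k\notin\mathcal A}I_k$ for uniform consistency under a standard prior is*
$$
\max\Big\{\nu,\frac1{\alpha(1-\phi)}\Big\}\,\frac{\min(n,p)\,\log\max(n,p)}{2n}. \tag{6}
$$
*For $\alpha<1/2$, uniform consistency fails.*

For fixed $p$ and $K$, (6) equals $p\log n/(2\alpha n)$, which is $1/\alpha$ times the single-inclusion threshold of Polson and Zantedeschi (2026). Their consistency conclusion also needs a further hypothesis. With one informative source and two identical noninformative ones, $\Pi(\mathcal A\mid\mathcal D)\to0$ although $n/p\to\infty$.

## 4 The optimal separation

Let $\mathcal P(\lambda)=\sup_{\hat{\mathcal A}}\inf_{\Theta(\lambda)}\Pr(\hat{\mathcal A}=\mathcal A)$. The supremum is over all selectors, which may use $m$ and $\Sigma$. Define
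$$
\lambda_\star=4\nu\sqrt{\bar r\log K},\qquad n_\star=\frac n\lambda+\frac{np}{K\lambda^2}. \tag{7}
$$

**Theorem 3 (Exact recovery threshold).** *Suppose $K\to\infty$, $\log K=o(r)$ and $\lambda=O(n)$. Fix $\epsilon\in(0,1)$.*

*(a) If $\lambda\le(1-\epsilon)\lambda_\star$, then $\mathcal P(\lambda)\to0$.*

*(b) If $\lambda\ge(1+\epsilon)\lambda_\star$, and either $\alpha>1/2$ or $n_0/n_\star\to\infty$, then $\mathcal P(\lambda)\to1$.*

*(c) If $\alpha<1/2$ and $n_0=O(n_\star)$, then $\limsup\mathcal P(\lambda)<1$.*

The separation in the abstract is asymptotic to $\lambda_\star/(2n)$. The factor $\nu$ is the cost of not knowing $\beta$. Above the threshold $n_\star=O(n/\log K)$, so the target may be much smaller than one source.

**Corollary 4 (Optimal calibration).** *Suppose $\alpha>1/2$, $K\to\infty$, $\log K=o(r)$ and $\Gamma=o(\sqrt{r\log K})$. Fix $\epsilon>0$ and use (3) with $a=(2+\epsilon)\sqrt{r\log K}$. The posterior is uniformly consistent over $\Theta(\lambda)$ whenever*
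$$
\lambda\ge(1+\epsilon)\sqrt{1+r/R}\;\lambda_\star .
$$

*Proof.* The classes are nested, so it suffices to treat equality. Since $r/\bar r=1+r/R$, we have $\kappa=2/(2+\epsilon)<1$ and $t=4\nu(1+\epsilon)/(2+\epsilon)>2\nu$. Both terms in (4) are below $2\nu$, so Theorem 1(a) applies. □

For example, take $p=n^2$, $K=4n$ and $m=3n$, so that each source has only $\sqrt p$ observations. A standard prior needs $I_k$ above $(8/9)\log p$. The calibrated prior needs $I_k$ above $3\sqrt{\log K/n}$, which tends to zero, and no procedure can lower the constant $3$.

## 5 Discussion

The requirement that each source have more observations than covariates is not intrinsic to selection. It is enough that the informative sources together exceed $p$ by a constant factor. Standard priors perform poorly because they reward an inclusion by $r\log R$, whereas the noise to be overcome is $2\sqrt{r\log K}$. When selection is consistent, the model-averaged posterior for $\beta$ merges with the posterior given $\mathcal A$, since their total variation distance is at most $1-\Pi(\mathcal A\mid\mathcal D)$.

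The results assume known variance, equal source sizes, Gaussian covariates and exact agreement of informative sources with the target. They do not cover horseshoe priors, the case $\phi\ge\alpha$, or the equality cases in Theorem 1. The selector in Theorem 3(b) is not itself a posterior, and we make no claim about polynomial-time computation.

## A Proofs

Constants $c,C>0$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\Theta(\lambda)$. Remainders are uniform in $S$.

Outside Lemma 8 we whiten the covariates and take $\Sigma=I$, which leaves $Q$ unchanged. Put $\delta_k=w_k-\beta$, $\mu_k=X_k\delta_k$ and $\rho^2=\lambda/n$. For a configuration $S$ write
$$
b=|S\cap\mathcal A|,\quad e=|S\setminus\mathcal A|,\quad d=|\mathcal A\setminus S|,\quad j=d+e,\quad \Lambda(S)=\min_u\|\mu_S-X_Su\|^2 .
$$
Call $S$ *large* if $|S|\ge\alpha_0K$, where $\alpha_0=(\alpha+\phi)/2$. For large $S$, let $u_S$ be the minimizer defining $\Lambda(S)$ and $\hat\beta_S$ the least squares fit to $y_S$.

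We use three standard facts. See Davidson and Szarek (2001) for (F1), Boucheron et al. (2013, Example 2.12) for (F2), and Muirhead (1982, Section 3.2) for (F3).

**(F1)** A 1-Lipschitz function of a standard Gaussian vector is within $x$ of its mean with probability at least $1-2\exp(-x^2/2)$. With the same probability, the singular values of an $N\times q$ standard Gaussian matrix, $N\ge q$, lie within $\sqrt q+x$ of $\sqrt N$.

**(F2)** For symmetric $M$ and standard Gaussian $\xi$, we have $|\xi^\top M\xi-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|x$ with probability at least $1-2\exp(-x)$.

**(F3)** Let $G\sim\mathcal W_p(N)$ be standard Wishart with $N\ge p$, and let $V$ have $q$ orthonormal columns. Then $(V^\top G^{-1}V)^{-1}\sim\mathcal W_q(N-p+q)$. Also, $|G|$ is a product of independent $\chi^2_N,\dots,\chi^2_{N-p+1}$ variables.

Call an event *overwhelming* if it fails with probability at most $C\exp(-cK\sqrt n)$. Any $3^K$ such events hold simultaneously w.h.p. By (F1) and (F2), w.h.p.
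$$
\|X_{[K]}\|^2\le CKn,\quad G_S\succeq cKnI\ \text{ for all large }S,\quad \|X_k\|^2\le CR,\quad \|\mu_k\|^2=(1+o(1))n\|\delta_k\|^2\ \text{ for all }k\ge1. \tag{8}
$$

### A.1 Signal and noise

**Lemma 5.** *There is $\eta_0>0$ such that w.h.p., for all large $T$ and all $J$ disjoint from $T$ with $|J|\le\eta_0K$,*
$$
\Big\|X_JG_T^{-1}X_J^\top-\frac p{n|T|-p}I\Big\|\le C\big(\sqrt{|J|/K}+n^{-1/4}\big).
$$

*Proof.* Put $\eta=\sqrt{|J|/K}+n^{-1/4}$. Let $X_J=UDV^\top$ be a singular value decomposition of rank $q=\min(n|J|,p)$. By (F3), the matrix of interest is $UDW^{-1}DU^\top$ with $W\sim\mathcal W_q(n|T|-p+q)$.

Apply (F1) with $x=\sqrt K\,n^{1/4}$. With overwhelming probability the eigenvalues of $W$ are $n|T|-p+O(\eta Kn)$, where $n|T|-p\ge cKn$. If $n|J|\le p$, the eigenvalues of $D^2$ are $p+O(\eta Kn)$ and $U$ is square, which gives the claim. If $n|J|>p$, both matrices in the statement have norm $O(\eta^2)$. □

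**Lemma 6 (Signal).** *The following hold w.h.p.*

*(a) For each small fixed $\eta>0$ and all $S$ with $j\le\eta K$, we have $\Lambda(S)\ge(1-C\sqrt\eta)\,e\lambda/\nu$.*

*(b) For all large $S$,*
$$
\Lambda(S)\ge\Big(1-\frac p{n|S|}\Big)\frac{be}{|S|}\lambda-o(K\lambda).
$$
*If all noninformative sources share one contrast of norm $\rho$, this is an equality up to $o(K\lambda)$.*

*Proof.* (a) With $T=S\cap\mathcal A$ and $E=S\setminus\mathcal A$, the least squares updating formula gives $\Lambda(S)=\mu_E^\top(I+X_EG_T^{-1}X_E^\top)^{-1}\mu_E$. Apply (8) and Lemma 5, using $|T|\ge m-\eta K$.

(b) Fix a small $\eta>0$. It suffices to prove the bound for each $S$, with overwhelming probability, up to an error $C\eta K\lambda$. We may assume $b>\eta K$. Call $k$ *distant* if $\|\delta_k\|>B\rho$, where $B\ge1$ is a constant to be chosen.

*Case 1: $S$ contains more than $\eta K$ distant sources.* Reserve $\lfloor\eta Kn\rfloor$ rows from the distant sources and equally many from $S\cap\mathcal A$. At least $p+cKn$ rows remain. Let $X'$ be their design and $u'$ the least squares fit to $\mu$ on them.

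By Pythagoras, $\|X'(u_S-u')\|^2\le\Lambda(S)$. Hence (F1) gives $\|u_S-u'\|^2\le C\Lambda(S)/(Kn)$. The residual sum of squares of $u'$ on the reserved rows is therefore at most $C\Lambda(S)$.

On the other hand, $u'$ is independent of the reserved rows, and $\|\delta_k-u'\|\ge B\rho/2$ throughout one of the two reserved groups. The same sum of squares thus stochastically dominates $(B\rho/2)^2\chi^2_{\lfloor\eta Kn\rfloor}$. It follows that $\Lambda(S)\ge c\eta B^2K\lambda$, which exceeds $K\lambda$ for $B$ large.

*Case 2: otherwise.* Delete the distant sources to obtain $S'$, with $N=n|S'|\ge p+cKn$ rows. Then $\Lambda(S)\ge\Lambda(S')$.

We first compute the mean. Let $x_i$ be the rows and $P$ the hat matrix of $X_{S'}$. By orthogonal invariance and exchangeability, $\mathbb E[(I-P)_{il}\,x_ix_l^\top]$ equals $k_1I$ for $i=l$ and $k_2I$ for $i\ne l$. Since $\Lambda$ vanishes when all contrasts agree, $k_1+(N-1)k_2=0$.

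In the polar decomposition of $X_{S'}$, the orthonormal factor is independent of $G_{S'}$. Hence $\mathbb E(\|x_1\|^2\mid P)=NP_{11}$, and $P_{11}\sim\mathrm{Be}(p/2,(N-p)/2)$. This gives $k_1=(N/p)\,\mathbb E[P_{11}(1-P_{11})]=(N-p)/(N+2)$, so
$$
\mathbb E\Lambda(S')=\frac{N(N-p)}{(N-1)(N+2)}\;n\min_u\sum_{k\in S'}\|\delta_k-u\|^2. \tag{9}
$$
Put $e'=|S'\setminus\mathcal A|\ge e-\eta K$. The last sum is at least $b\|u\|^2+e'(\rho-\|u\|)_+^2\ge\rho^2be'/(b+e')$. The minimum equals this bound for a common contrast of norm $\rho$.

For concentration, let $\Phi=\min_{\|u\|\le CB\rho}\|\mu_{S'}-X_{S'}u\|$. This is a $(C+1)B\rho$-Lipschitz function of the design. With overwhelming probability $\|u_{S'}\|\le CB\rho$, and then $\Phi^2=\Lambda(S')$. Both quantities are at most $\|\mu_{S'}\|^2$, so by Cauchy–Schwarz their means differ by $o(K\lambda)$. Now (F1) with $x=\sqrt K\,n^{1/4}$ gives $\Lambda(S')=\mathbb E\Lambda(S')+o(K\lambda)$ with overwhelming probability. Together with (9), this proves both assertions. □

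**Lemma 7 (Noise).** *If $\sqrt r+\log K=o(a)$, then w.h.p., for all $S\neq\mathcal A$,*
$$
|H(S)-H(\mathcal A)-\Lambda(S)|\le2j\sqrt{r\log(K/j)}+o\{\Lambda(S)+aj\}.
$$

*Proof.* Condition on the designs. We have $Q(S)=\|P_S(\mu+\xi)\|^2$, where $P_S$ is the orthogonal projection onto
$$
\Big\{z:\ z_k\in\operatorname{col}X_k,\quad z_k=0\text{ for }k\notin S,\quad \textstyle\sum_kX_k^\top z_k=0\Big\}.
$$
This space increases with $S$ and almost surely has dimension $\mathrm{df}(S)$. Also $P_{\mathcal A}\mu=0$ and $\|P_S\mu\|^2=\Lambda(S)$.

The matrix $M=(P_S-P_{S\cap\mathcal A})-(P_{\mathcal A}-P_{S\cap\mathcal A})$ is a difference of projections of ranks at most $re$ and $rd$. Therefore $\|M\|\le1$ and $\|M\|_F^2\le rj$. The quantity to be bounded is
$$
2\langle P_S\mu,\xi\rangle+\xi^\top M\xi-\operatorname{tr}M.
$$
With probability at least $1-4\exp(-x)$, its absolute value is at most $2\sqrt{2\Lambda(S)x}+2\sqrt{rjx}+2x$.

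Take $x=j\{\log(3K/j)+(a/\sqrt r)^{1/2}\}$. There are at most $(3K/j)^j$ sets at distance $j$ from $\mathcal A$, so the failure probabilities sum to $o(1)$. Finally, $x=o(aj)$ and $\sqrt{rjx}\le j\sqrt{r\log(K/j)}+o(aj)$. □

### A.2 Reduction of the posterior

Put $D(S)=-2\log\{\Pi(S\mid\mathcal D)/\Pi(\mathcal A\mid\mathcal D)\}$.

**Lemma 8.** *Suppose $\sqrt r+\log K+\Gamma=o(a)$. Then w.h.p., for all large $S$,*
$$
D(S)=H(S)-H(\mathcal A)+a(d-e)+o(aj), \tag{10}
$$
*and for all other $S$,*
$$
D(S)\ge H(S)-H(\mathcal A)+a\big(|\mathcal A|-\lceil\alpha_0K\rceil\big)-o(aK). \tag{11}
$$

*Proof.* Here we use the original coordinates, in which singular values differ from their whitened versions by bounded factors. Gaussian integration gives
$$
-2\log\Pi(S\mid\mathcal D)=\text{const}+F(S)-\sum_{k\in S}q_k-\mathrm{df}(S)-h(S),
$$
where
$$
\begin{aligned}
F(S)&=\min_{w,\delta}\big\{\|y_S-X_Sw\|^2+\|y_0-X_0(w+\delta)\|^2+\|w\|^2/g_w+\|\delta\|^2/g_\delta\big\},\\
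q_k&=\min_v\big\{\|y_k-X_kv\|^2+\|v\|^2/g_v\big\},\\
h(S)&=2\log\pi(S)+\textstyle\sum_{k\in S}\ell_k-L(S)-\mathrm{df}(S).
\end{aligned}
$$

*Quadratic terms.* For $0\le k\le K$ put
$$
\omega_k=\min_u\{\|\xi_k-X_ku\|^2+\|u\|^2\}-\mathrm{RSS}(\{k\})=\sum_i\frac{z_i^2}{1+s_i^2}.
$$
Here the $s_i$ are the nonzero singular values of $X_k$ and the $z_i$ are independent standard normals. We claim that $\max_k\omega_k=o(a)$ w.h.p.

For an $R\times r$ standard Gaussian matrix, let $f=\sum_i(1+s_i^2)^{-1}$. Delete $q=\min(r,\lceil\sqrt r\rceil+1)$ columns. Interlacing and the inverse Wishart mean give $\mathbb Ef\le q+(r-q)/(R-r+q-1)\le C\sqrt r$, with the fraction omitted if $q=r$. The vector of singular values is 1-Lipschitz in Frobenius norm, and hence so is $\sqrt f$.

By (F1) and (F2), $\omega_k\le C(\sqrt r+x)$ with probability at least $1-4\exp(-x)$. This includes $k=0$, because $n_0=O(n)$. Taking $x=\log K+\sqrt a$ proves the claim.

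Trying $v=w_k+u$, with $u$ the minimizer in $\omega_k$, gives
$$
0\le q_k-\mathrm{RSS}(\{k\})\le C(\Gamma+\omega_k)=o(a).
$$
For every $S$ we have $F(S)\ge\mathrm{RSS}(S)+\mathrm{RSS}(\{0\})$. For large $S$, w.h.p. $\|\hat\beta_S\|^2\le\|y_{[K]}\|^2/(cKn)\le C\Gamma$. Trying $w=\hat\beta_S$ and $w+\delta=\beta+u$, with $u$ the minimizer in $\omega_0$, shows that this lower bound on $F(S)$ is attained up to $C(\Gamma+\omega_0)=o(a)$.

*The term $h$.* For a calibrated prior, $h(S)=a|S|+\text{const}$ and the proof is complete.

For a standard prior, (8) gives $\ell_k\le r\log R+Cr$. For a lower bound use the determinant in (F3), the inequality $\mathbb E(\chi_i^2)^{-1/4}\le Ci^{-1/4}$, and $R!/(R-r)!\ge(R/3)^r$. Markov's inequality gives $\ell_k\ge r\log R-Cr-4x$ with probability at least $1-\exp(-x)$. Hence w.h.p. $\ell_k=a+o(a)$ for every $k$.

By (8), $L(S\cup\{k\})-L(S)$ lies in $[0,a+Cr]$ for every $S$, and in $[0,Cr]$ for large $S$. One inclusion changes $2\log\pi-\mathrm{df}$ by $O(r+\log K)=o(a)$. The increments of $h$ are therefore at least $-o(a)$ everywhere and equal $a+o(a)$ on large sets.

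For large $S$, passing from $\mathcal A$ to $\mathcal A\cup S$ and then to $S$ proves (10). For other $S$, compare $h(S)$ with its value at a superset of size $\lceil\alpha_0K\rceil$. This proves (11). □

### A.3 Theorem 1

*Part (a).* We show that w.h.p. $D(S)\ge caj$ for every $S$. The posterior odds against $\mathcal A$ are then at most $\sum_{j\ge1}K^j\exp(-caj/2)\to0$. Fix a small $\eta>0$.

If $j\le\eta K$, Lemmas 6(a), 7 and 8 give
$$
D(S)/a\ge e\{(1-C\sqrt\eta)t/\nu-1-\kappa\}+d(1-\kappa)-o(j)\ge cj .
$$

If $j>\eta K$, then $j\sqrt{r\log(K/j)}=o(aK)$. When $S$ is not large, (11) and Lemma 7 give $D(S)\ge caK$, because $m-\lceil\alpha_0K\rceil\ge cK$. For fixed $K$ this last inequality holds because $\alpha_0K=m/2$ and $m\ge2$.

It remains to treat large $S$ with $j>\eta K$. Put $s=|S|$, $m'=|\mathcal A|$ and $\psi(s)=(s-p/n)/s^2$, so that $\psi(s)\ge c/K$. Lemmas 6(b), 7 and 8 give
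$$
D(S)/a\ge t\psi(s)\,be+d-e-o(K). \tag{12}
$$
The majority assumption gives $m'-e\ge2m'-K\ge cK$.

Suppose $e\ge d$, so that $m'\le s\le K$. The function $\psi$ increases and then decreases, so its minimum on this interval is at an endpoint. Thus
$$
m'\psi(s)\ge\min\{1/\nu,\ \alpha(1-\phi)\}-o(1),
$$
and $tm'\psi(s)\ge1+c$. By the identity $be=m'(e-d)+d(m'-e)$, the right side of (12) is at least $c(e-d)+cd-o(K)\ge cj$.

Suppose $d>e$. Since $b+(d-e)=m'-e\ge cK$, either $d-e\ge cK/2$ or $b\ge cK/2$. In the first case (12) is at least $cK$. In the second it is at least $ce+(d-e)-o(K)\ge cj$. This proves (a).

*Part (b).* Take $\beta=0$ and $|\mathcal A|=m$, and give all other sources one common contrast of norm $\rho$. By (2), this parameter belongs to $\Theta(\lambda)$. It suffices to find a possibly random $S$ with $D(S)\to-\infty$ in probability.

If $\alpha<1/2$, take $S=[K]\setminus\mathcal A$. This set is large and $\Lambda(S)=0$. Hence $D(S)=-a(K-2m)+o(aK)$, whatever the value of $\lambda/a$.

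If $t<1/\{\alpha(1-\phi)\}$, take $S=[K]$. The equality in Lemma 6(b) gives
$$
D(S)=aK(1-\alpha)\{t\alpha(1-\phi)-1+o(1)\}.
$$
For fixed $K$ we have $\kappa=0$ and $\nu=1$, so these two cases cover (b).

Now let $K\to\infty$. Choose a fixed set $J$ of size $\lceil K/\log K\rceil$, either inside $\mathcal A$ or disjoint from it. By Lemma 5, $V=I+X_JG_{\mathcal A\setminus J}^{-1}X_J^\top$ satisfies $\|V-\nu I\|=o(1)$ w.h.p. Given the designs, the residual $y_J-X_J\hat\beta_{\mathcal A}$ is Gaussian with mean $\mu_J$. Its covariance is $V^{-1}$ in the first case and $V$ in the second.

Project block $k$ of this residual onto $\operatorname{col}X_k$ and standardize its covariance, obtaining $z_k\in\mathbb R^r$. The least squares updating formula gives
$$
|Q(\mathcal A\triangle\{k\})-Q(\mathcal A)|=\|z_k\|^2 .
$$
The joint covariance of $(z_k)_{k\in J}$ has identity diagonal blocks and dominates $(1-\theta)I$ for some $\theta\to0$. We may therefore write $z_k=\mathbb Ez_k+\sqrt{1-\theta}\,z_k'+z_k''$. Here the $z'_k$ are independent standard Gaussians, $z''$ is independent of $z'$, and $z_k''\sim\mathcal N(0,\theta I_r)$.

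If $\kappa>0$, choose $k$ to maximize $\|z_k'\|$ when $J\subset\mathcal A$, and to minimize it otherwise. In this case $\log K=o(r)$. The chi-square moderate deviation estimate
$$
\log\Pr\{\pm(\chi_r^2-r)>2\sqrt{rx}\}\sim-x,\qquad 1\ll x\ll r,
$$
gives $\|z_k'\|^2-r=\pm\kappa a+o_p(a)$. If $\kappa=0$, any fixed $k$ satisfies this relation.

The chosen index is independent of $z''$ and of the directions of the $z'_k$. Expanding the square gives
$$
\|z_k\|^2-r=\|\mathbb Ez_k\|^2+(1-\theta)(\|z'_k\|^2-r)+O_p(\sqrt{r+\lambda})=\|\mathbb Ez_k\|^2\pm\kappa a+o_p(a).
$$
The term $\|\mathbb Ez_k\|^2$ is zero for $k\in\mathcal A$ and $(1+o(1))\lambda/\nu$ otherwise. By (10), in the two cases respectively,
$$
D(\mathcal A\setminus\{k\})=a\{1-\kappa+o_p(1)\},\qquad D(\mathcal A\cup\{k\})=a\{t/\nu-1-\kappa+o_p(1)\}.
$$
These settle the cases $\kappa>1$ and $t<(1+\kappa)\nu$. □

### A.4 Theorem 3(a) and (c)

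We first record a bound. The Schatten 4-norm is 1-Lipschitz and $\mathbb E\operatorname{tr}G_k^2=np(n+p+1)$. Since $\log K=o(r)$, (F1) gives w.h.p.
$$
\max_{k\ge1}\operatorname{tr}G_k^2\le(1+o(1))\,np(n+p). \tag{13}
$$

*Part (a).* Put $\gamma=\sqrt\Gamma$ and $\tau=(1-\epsilon/2)\lambda_\star/n$. Draw $\beta\sim\mathcal N(0,\gamma I/p)$ and give the first $m$ sources coefficient $\beta$. On a further set $J$ of $\lceil K/\log K\rceil$ sources, put $w_k=\beta+B_k\Delta_k$, with independent fair bits $B_k$ and independent $\Delta_k\sim\mathcal N(0,\tau I/p)$. Give the remaining sources independent copies of $\beta$.

Since $\log K=o(p)$, this prior gives probability $1-o(1)$ to $\Theta(\lambda)$. It suffices to show that the Bayes probability of recovering all the bits tends to zero.

Condition on all designs and on the responses of the target and the first $m$ sources. Then $\beta$ is Gaussian with some mean $\tilde\beta$ and covariance $\Omega=(G+pI/\gamma)^{-1}$, where $G\sim\mathcal W_p(mn+n_0)$. We have $p/\gamma=o(Kn)$ and $n_0=o(Kn)$. The proof of Lemma 5, with $mn+n_0$ rows in place of $n|T|$, gives w.h.p.
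$$
I+X_J\Omega X_J^\top\succeq\nu'I
$$
for a deterministic sequence $\nu'\to\nu$.

The vector $y_J-X_J\tilde\beta$ equals $(B_kX_k\Delta_k)_{k\in J}$ plus independent Gaussian noise with the covariance on the left. Split this noise into a $\mathcal N(0,\nu'I)$ part and an independent remainder. Revealing the remainder can only help. It leaves independent observations with laws
$$
\mathcal N\big(0,\ \nu'I+B_k\tau X_kX_k^\top/p\big),\qquad k\in J.
$$

Fix $k$, and let $f_0,f_1$ be the two densities. Let $\zeta_i$ be the eigenvalues of $\tau X_kX_k^\top/(p\nu')$. By (8) and (13),
$$
\max_i\zeta_i\le C\sqrt{\log K/r}\to0,\qquad \sum_i\zeta_i^2\le\{16(1-\epsilon/2)^2+o(1)\}\log K .
$$
The affinity $Z=\int\sqrt{f_0f_1}$ satisfies
$$
-\log Z=\frac14\sum_i\log\Big\{1+\frac{\zeta_i^2}{4(1+\zeta_i)}\Big\}\le\frac1{16}\sum_i\zeta_i^2 .
$$
Under the Gaussian density $\sqrt{f_0f_1}/Z$, the variable $\mathcal L=\log(f_1/f_0)$ has mean
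$$
\sum_i\Big\{\frac{\zeta_i}{2+\zeta_i}-\frac12\log(1+\zeta_i)\Big\}=O\Big(\sum_i\zeta_i^3\Big)
$$
and variance at most $\frac12\sum_i\zeta_i^2$. Hence $\mathbb E|\mathcal L|=o(\log K)$ under that density. By Jensen's inequality, the Bayes error for $B_k$ is
$$
\frac12\int\min(f_0,f_1)=\frac Z2\,\mathbb E\exp(-|\mathcal L|/2)\ge K^{-(1-\epsilon/2)^2-o(1)}.
$$
By independence, all bits are recovered with probability at most $\exp\{-|J|K^{-(1-\epsilon/2)^2-o(1)}\}\to0$. □

*Part (c).* Draw $\Delta\sim\mathcal N(0,\rho^2I/p)$. Give two disjoint groups of $m$ sources the coefficients $\Delta$ and $-\Delta$. Give the remaining sources a fixed coefficient of norm $3\rho$. Let $\beta=\pm\Delta$ with an independent fair sign. With probability $1-o(1)$ the parameter lies in $\Theta(\lambda)$ and $\mathcal A$ determines the sign.

Given the sources, $\Delta$ is Gaussian with some mean $\tilde\Delta$ and covariance $\Omega=(G+pI/\rho^2)^{-1}$, where $G$ is the Gram matrix of the two groups. Since $(\rho^2/p)I-\Omega\preceq(\rho^2/p)^2G$,
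$$
\mathbb E\|\tilde\Delta\|^2=\rho^2-\mathbb E\operatorname{tr}\Omega\le\min(\rho^2,\ Kn\rho^4/p)\le2/n_\star .
$$
The two conditional laws of $y_0$ are $\mathcal N(\pm X_0\tilde\Delta,\ I+X_0\Omega X_0^\top)$. The Kullback–Leibler divergence between the two joint laws of the data is therefore at most $2\,\mathbb E\|X_0\tilde\Delta\|^2\le4n_0/n_\star=O(1)$. The Bayes error for the sign is at least $\frac14\exp(-\mathrm{KL})$, by the Bretagnolle–Huber inequality, and so stays away from zero. □

### A.5 Theorem 3(b)

The selector forms a short list from the sources, chooses from it using the target, and then corrects its choice locally.

*Step 1: the list.* Call $S$ *homogeneous* if $|S|\ge m$ and $H(S)\le K\sqrt r(\log K)^{1/4}$. Since $H(\mathcal A)=O_p(\sqrt{Kr})$, the set $\mathcal A$ is homogeneous w.h.p. Apply Lemma 7 with $a=\sqrt{r\log K}$, and then Lemma 6(b). It follows that every homogeneous set satisfies
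$$
\Lambda(S)=o(K\lambda),\qquad \min(b,e)=o(K). \tag{14}
$$

Choose $S_1,S_2,\dots$ successively. Each is a largest homogeneous set meeting every earlier one in at most $m^2/(4K)$ elements, and we stop when none exists. There are fewer than $\lceil2K/m\rceil$ sets, since by Bonferroni's inequality that many would cover at least $3K/2$ elements.

Some listed set meets $\mathcal A$ in more than $m^2/(4K)$ elements, since otherwise $\mathcal A$ could be added. Let $S_i$ be the first. The set $\mathcal A$ was eligible when $S_i$ was chosen, so $|S_i|\ge|\mathcal A|$. With (14), this gives $|S_i\triangle\mathcal A|=o(K)$.

Every other listed set has $b\le m/4+o(K)$. Hence it has $e\ge m/2$, and then $b=o(K)$ by (14). This forces $m-o(K)\le K-m$. For $\alpha>1/2$ the list therefore consists of $S_i$ alone.

*Step 2: the choice.* Select the listed set minimizing
$$
\mathcal V(S)=\frac{\|y_0-X_0\hat\beta_S\|^2}{n_0}-\frac p{n|S|-p}.
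$$
Write $\hat\beta_S-\beta=u_S+z_S$, where $z_S=G_S^{-1}X_S^\top\xi_S$. For fixed large $S$, (F3) shows that $\|z_S\|^2$ has the law of $\chi_p^2/\chi^2_{n|S|-p+1}$. Apply (F2) with $x=2K$, a Gaussian tail bound and (8). Since $p/K\le r$, w.h.p. for all large $S$,
$$
\|z_S\|^2=\frac p{n|S|-p}+O(\sqrt r/n),\qquad |\langle u_S,z_S\rangle|\le C\|u_S\|/\sqrt n .
$$
Note that $\sqrt r/n=o(\rho^2)$.

The set $S_i\cap\mathcal A$ is large, so $\|u_{S_i}\|^2\le C\Lambda(S_i)/(Kn)=o(\rho^2)$. For $l\ne i$ we have $\|\mu_{S_l}\|^2\ge cK\lambda$ and
$$
\sqrt{\Lambda(S_l)}\ge\|\mu_{S_l}\|-C\sqrt{Kn}\,\|u_{S_l}\|.
$$
By (14), $U:=\|u_{S_l}\|^2\ge c\rho^2$.

Given the sources, $\mathcal V(S_l)-\mathcal V(S_i)$ therefore has mean at least $U/2$. Up to a constant, it is an average of $n_0$ independent copies of
$$
\{x^\top(\hat\beta_{S_i}-\hat\beta_{S_l})\}\,\{2\xi-x^\top(\hat\beta_{S_i}+\hat\beta_{S_l}-2\beta)\},\qquad x\sim\mathcal N(0,I),\ \xi\sim\mathcal N(0,1).
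$$
This product of jointly Gaussian variables has variance at most $C\{U+p/(Kn)\}(1+U)$. By Chebyshev's inequality and $\rho=O(1)$, the probability of preferring $S_l$ to $S_i$ is at most $Cn_\star/n_0$. The list has bounded length, so under either hypothesis of (b) the set $S_i$ is selected w.h.p.

*Step 3: the correction.* Put $a=(2+\epsilon)\sqrt{\bar r\log K}$ and fix a small $\eta>0$. We search over the sets within Hamming distance $\eta K/2$ of the selected set. They include $\mathcal A$, and all have $j\le\eta K$. By passing to subsequences we may assume that $n/p$ converges in $[0,\infty]$.

If the limit is $0$ or $\infty$, then $r\sim\bar r$, and we minimize $H(S)-a|S|$. By Lemmas 6(a) and 7, the value at $S\ne\mathcal A$ exceeds the value at $\mathcal A$ by at least
$$
\sqrt{\bar r\log K}\,\big[\,3\epsilon\, e+\epsilon\, d-\{C\sqrt\eta+o(1)\}j\,\big]. \tag{15}
$$
This is positive for small $\eta$.

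Otherwise $n\asymp p$, so $\phi=0$ and $\nu=1$. Put $W_k=X_kX_k^\top/(n+p)$, so that $\|W_k\|\le C$, and let $W_S$ be the corresponding block diagonal matrix. Define the symmetric matrix $M_S$ by
$$
y^\top M_Sy=\min_u\,(y_S-X_Su)^\top W_S(y_S-X_Su).
$$
We minimize $y^\top M_Sy-\operatorname{tr}M_S-a|S|$.

Let $T=S\cap\mathcal A$ and $E=S\setminus\mathcal A$. Since $\sum_{k\in T}G_k^2\succeq G_T^2/|T|$, the matrix $\tilde G=X_T^\top W_TX_T$ dominates $cKnI$. The weighted fit $\tilde\beta_T$ has covariance at most $C\tilde G^{-1}$, and $\|X_E\|^2\le C\eta Kn$. Hence the linear map $\mathcal R:y\mapsto y_E-X_E\tilde\beta_T$ satisfies $\|\mathcal R\|^2\le1+C\eta$. The updating formula reads
$$
M_S-M_T=\mathcal R^\top W_E^{1/2}(I+\Xi)^{-1}W_E^{1/2}\mathcal R,\qquad \Xi=W_E^{1/2}X_E\tilde G^{-1}X_E^\top W_E^{1/2},\qquad \|\Xi\|\le C\eta .
$$
By (13), $\|M_S-M_T\|_F^2\le(1+C\eta)\bar re$. Similarly $\|M_{\mathcal A}-M_T\|_F^2\le(1+C\eta)\bar rd$. Both differences are positive semidefinite, so
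$$
\|M_S-M_{\mathcal A}\|_F^2\le(1+C\eta)\bar rj .
$$

By rotation invariance, $\|G_k\delta_k\|^2/\|\delta_k\|^2$ has the law of $Y(Y+Y')$, with independent $Y\sim\chi_n^2$ and $Y'\sim\chi^2_{p-1}$. Thus w.h.p. it equals $(1+o(1))n(n+p)$ for every $k\notin\mathcal A$. Since $\mathcal R\mu=\mu_E$, we obtain $\mu^\top M_S\mu\ge(1-C\eta)e\lambda$.

Finally, $M_{\mathcal A}\mu=0$, $\|M_S-M_{\mathcal A}\|\le C$ and $\|M_S\mu\|^2\le C\mu^\top M_S\mu$. The tail bound and union bound in the proof of Lemma 7 now apply to $M=M_S-M_{\mathcal A}$, with $(1+C\eta)\bar r$ in place of $r$ and $\mu^\top M_S\mu$ in place of $\Lambda(S)$. They give (15) again. In both cases the minimizer is $\mathcal A$ w.h.p. □
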